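# What Separates Kernels from Networks? An Elementary Proof for Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohamadi, Li, Wu and Sutherland (2024) explain grokking on addition modulo $p$ by a gap in sample complexity. Permutation-equivariant kernel methods need a constant fraction of all inputs, while two-layer quadratic networks of small $\ell_\infty$ norm need a vanishing fraction. We give a short proof of this separation, for both regression and classification. The lower bounds follow from the fact that the centered addition table sums to zero along every axis-parallel line. The upper bounds follow from sampling neurons and rounding their weights to random signs. Hoeffding's inequality is the only result we quote. The proof also gives more: the sample complexity of classification falls from $\tilde O(p^{5/3})$ to $O(p\log p)$, which is optimal up to the logarithm.

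## 1 Introduction

A network trained on modular addition can fit its training set long before it predicts well on new inputs. Power et al. (2022) named this behavior *grokking*. One explanation is that the network first acts as a kernel method and only later moves to a solution of small norm or large margin (Lyu et al., 2023; Kumar et al., 2023). This explanation requires sample sizes at which the first kind of predictor fails and the second succeeds.

Mohamadi, Li, Wu and Sutherland (2024), henceforth MLWS, show that such sample sizes exist. Their main result consists of a kernel lower bound and a network upper bound in each of two tasks (their Theorems 3.4, 3.6, 4.3 and 4.5).

Its proof has three separate parts. The lower bounds combine a partial eigenvalue-sum inequality with two combinatorial recursions. The regression upper bound passes through cubic networks, Talagrand's contraction lemma and the optimistic rates of Srebro et al. (2010). The classification upper bound combines a PAC-Bayesian lemma of Neyshabur et al. (2018) with four concentration lemmas for perturbed networks. This raises two questions:

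1. **Which** property of the addition table makes kernels fail?
2. **Can** one elementary argument explain generalization in both tasks?

**Our Contributions.** For the first question, we use only that the addition table is a Latin square. Its line sums determine the second-moment matrix of a randomly relabeled table, without any counting.

For the second, we observe that a network with bounded weights is an average of bounded functions, each described by $5p$ bits. Sampling from this average, as in the classical analysis of voting classifiers (Schapire et al., 1998; Breiman, 1999), replaces the network by a member of a small finite set. A union bound then controls the tail of its error. Integrating the tail proves the regression bound. Evaluating it at one threshold proves the classification bound.

In summary, our **main contributions** are:

1. A short proof of the $\Omega(p^3)$ and $\Omega(p^2)$ kernel lower bounds, with explicit constants (Sections 3.1 and 4.1).
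2. A single elementary proof of both upper bounds (Sections 3.2 and 4.2). It saves a logarithm in regression, and improves the classification error from $\tilde O(\sqrt{p^{5/3}/n})$ to $O(p\log p/n)$.

The four theorems rest on three propositions, proved in Appendices A–C.

## 2 Preliminaries and Setup

**Notations.** Let $p\ge2$ be any integer. A *table* is a function $F:\mathbb Z_p^3\to\mathbb R$. We write $\|\cdot\|_2$ for the unnormalized Euclidean norm, $\operatorname{dist}$ for the corresponding distance, and $\|\cdot\|_\infty$ for the largest absolute entry. A tuple of permutations $\sigma\in\mathbb S_p^m$ acts on $\mathbb Z_p^m$ coordinatewise. Logarithms are natural.

We use the following form of Hoeffding's (1963) inequality. If $\bar Z$ is the average of $k$ independent variables, each with values in an interval of length $\ell$, then
$$\Pr[\bar Z-\mathbb E\bar Z\ge\varepsilon]\le e^{-2k\varepsilon^2/\ell^2}\qquad(\varepsilon>0).$$

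**Setup.** A network of width $h$ has parameters $\theta=(W,V)$, where $W=[Q\ \ R]$ with $Q,R\in\mathbb R^{h\times p}$, and $V\in\mathbb R^{p\times h}$. The network and the target are the tables
$$g_\theta(a,b,c)=\sum_{j=1}^hV_{cj}(Q_{ja}+R_{jb})^2,\qquad y(a,b,c)=p\,\mathbf 1(a+b=c).$$
Note that $g_\theta$ is 3-homogeneous in $\theta$ and that $\|g_\theta\|_\infty\le4h\|\theta\|_\infty^3$.

In *regression*, the training set $D$ consists of $n$ independent uniform inputs $x_i\in\mathbb Z_p^3$ with labels $y(x_i)$. The population loss is $\mathcal L(F)=p^{-3}\|F-y\|_2^2$, so $\mathcal L(0)=p$. We say that $\theta$ *interpolates* if $g_\theta(x_i)=y(x_i)$ for all $i$.

In *classification*, $D$ consists of $n$ independent uniform inputs $x_i=(a_i,b_i)\in\mathbb Z_p^2$ with labels $a_i+b_i$. We read $F(a,b,\cdot)$ as a vector of logits. Its square loss against one-hot labels is $\mathcal L^{\rm cls}(F)=p^{-2}\|F-y/p\|_2^2$, so $\mathcal L^{\rm cls}(0)=1$. Its margin and error are
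$$q(F;a,b)=F(a,b,a+b)-\max_{c\ne a+b}F(a,b,c),\qquad L_0(F)=\Pr_x[q(F;x)\le0].$$
The *normalized margin* of $\theta\ne0$ is $\min_iq(g_\theta;x_i)/\|\theta\|_\infty^3$.

A learning algorithm $\mathcal A$ maps a training set to a possibly random table. The next two definitions are those of MLWS.

**Definition 2.1 (Equivariant Algorithms).** For $\sigma\in\mathbb S_p^3$, let $\sigma D$ be the relabeled training set. In regression, $\sigma$ acts on the inputs. In classification, $(\sigma_1,\sigma_2)$ acts on the inputs and $\sigma_3$ on the labels. We call $\mathcal A$ *permutation-equivariant* if $\mathcal A(\sigma D)\circ\sigma$ and $\mathcal A(D)$ have the same law, for every $\sigma$ and every labeled set $D$.

**Definition 2.2 (Kernel Methods).** A *kernel method* draws a kernel $K$ independently of the data and outputs $\sum_iK(\cdot,x_i)\lambda_i$, where the $\lambda_i$ may depend on the data. In regression, $K$ and $\lambda_i$ are scalar. In classification, $K$ takes values in $\mathbb R^{p\times p}$ and $\lambda_i\in\mathbb R^p$.

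The output of a kernel method thus lies in a subspace determined by $K$ and the unlabeled inputs. Its dimension is at most $n$ in regression and at most $np$ in classification.

## 3 Regression Task

We show that kernels need order $p^3$ samples, while $\tilde O(p^2)$ samples suffice for networks of nearly minimal norm.

### 3.1 Kernel Regime

**Theorem 3.1 (Lower Bound).** *Every permutation-equivariant kernel method satisfies*
$$\mathbb E\,\mathcal L(\mathcal A(D))\ge p-1-\frac n{(p-1)^2}.$$
*If $n<p^3/14$, the expected loss is at least $p/2=\mathcal L(0)/2$.*

An equivariant method does equally well on every relabeling of $y$. The following proposition, proved in Appendix A, says that no small subspace is close to these relabelings on average. A *line* is a set of $p$ points obtained by fixing all coordinates but one.

**Proposition 3.2.** *Let $y:\mathbb Z_p^m\to\{0,p\}$ have exactly one nonzero entry on each line, and let $\sigma$ be uniform on $\mathbb S_p^m$. Every subspace $U$ of dimension at most $d$ satisfies*
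$$\mathbb E_\sigma\operatorname{dist}^2(y\circ\sigma,U)\ge p^m(p-1)\Big(1-\frac d{(p-1)^m}\Big).$$

*Proof of Theorem 3.1.* Let $D_\sigma$ consist of the inputs $x_i$ labeled by the target $y\circ\sigma$. Then $\sigma D_\sigma$ has the same law as $D$. By equivariance, $\mathcal A(D_\sigma)$ has the same law as $\mathcal A(D)\circ\sigma$.

Moreover, $\mathcal A(D_\sigma)$ lies in $U=\operatorname{span}\{K(\cdot,x_i)\}_{i\le n}$, which does not depend on $\sigma$. So for each $\sigma$,
$$\mathbb E\|\mathcal A(D)-y\|_2^2=\mathbb E\|\mathcal A(D_\sigma)-y\circ\sigma\|_2^2\ge\mathbb E_U\operatorname{dist}^2(y\circ\sigma,U).\tag{3.1}$$
Average over $\sigma$, apply Proposition 3.2 with $m=3$ and $d=n$, and divide by $p^3$. This proves the first claim.

The bound is at least $p/2$ when $n\le(p-1)^2(p-2)/2$. For $p\ge3$, this threshold is at least $2p^3/27>p^3/14$. For $p=2$, the condition $n<p^3/14$ forces $n=0$, so the output is zero. ∎

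Proposition 3.2 also covers addition with $m$ summands. Dividing it by $p^2$, taking $d=n$ and using $1+s\le e^s$ gives the bound $p^{m-1}\big(1-\frac1p-\frac n{p^m}e^{(m-1)/(p-1)}\big)$ that MLWS state for $0/1$-valued targets.

### 3.2 Rich Regime

**Theorem 3.3 (Upper Bound).** *Let $h\ge8p$, $n\ge2$, $\kappa\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every interpolating $\theta$ whose $\ell_\infty$ norm is within a factor $\kappa$ of the minimum among interpolants satisfies*
$$\mathcal L(g_\theta)\le C\kappa^6\,\frac{p^2}n\Big(\log^2n+\frac1p\log\frac1\delta\Big)\mathcal L(0),$$
*where $C$ is an absolute constant.*

This is Theorem 3.6 of MLWS, with $\log^2n$ in place of $\log^3n$. We derive it from two propositions. The first says that a constraint met on the training set is rarely violated by much on the population.

**Proposition 3.4.** *Let $x,x_1,\dots,x_n$ be i.i.d. on a finite set. Let $\phi(F,x)$ be a real function of a table and an input such that*
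$$|\phi(F,x)-\phi(F',x)|\le\|F-F'\|_\infty.$$
*Fix $B>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta$ with $4h\|\theta\|_\infty^3\le B$ and $\max_i\phi(g_\theta,x_i)\le0$ satisfies*
$$\Pr_x[\phi(g_\theta,x)\ge t]\le\frac{200\,(B/t)^2\,p\log p+\log(1/\delta)}n\qquad\text{for all }t\in(0,2B].$$

The second supplies an exact solution of small norm.

**Proposition 3.5.** *If $h\ge8p$, there is a $\theta^\circ$ with $g_{\theta^\circ}=y$ and $h\|\theta^\circ\|_\infty^3\le16p$.*

Their proofs are in Appendices B and C.

*Proof of Theorem 3.3.* Since $\theta^\circ$ interpolates every training set, each $\theta$ in the theorem satisfies $4h\|\theta\|_\infty^3\le B:=64\kappa^3p$. In particular, $\|g_\theta-y\|_\infty\le2B$. Apply Proposition 3.4 with $\phi(F,x)=|F(x)-y(x)|$ and integrate:
$$
\begin{aligned}
\mathcal L(g_\theta)&\le\frac{4B^2}n+\int_{2B/\sqrt n}^{2B}2t\,\Pr_x\big[|g_\theta(x)-y(x)|\ge t\big]\,dt\\
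&\le\frac{B^2}n\Big(4+200\,p\log p\,\log n+4\log\frac1\delta\Big).
\end{aligned}
$$
If $n\ge p$, the theorem follows from $\log p\le\log n$. If $n<p$, it follows from the trivial bound $\mathcal L(g_\theta)\le4B^2\le4B^2p/n$. ∎

## 4 Classification Task

The same three propositions apply here. Only the dimension $d$ and the function $\phi$ change.

### 4.1 Kernel Regime

**Theorem 4.1 (Lower Bound).** *If $n<p^2/14$, every permutation-equivariant kernel method satisfies $\mathbb E\,\mathcal L^{\rm cls}(\mathcal A(D))\ge\frac12\mathcal L^{\rm cls}(0)$.*

*Proof.* Let $D_\sigma$ give $(a_i,b_i)$ the label $\sigma_3^{-1}(\sigma_1(a_i)+\sigma_2(b_i))$. Again $\sigma D_\sigma$ has the law of $D$. Hence (3.1) holds with $p\mathcal A$ in place of $\mathcal A$, and with $\dim U\le np<p^3/14$. The calculation after (3.1) gives $\mathbb E\,\mathcal L(p\mathcal A(D))\ge p/2$. Finally, $\mathcal L^{\rm cls}(F)=\mathcal L(pF)/p$. ∎

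### 4.2 Rich Regime

**Theorem 4.2 (Upper Bound).** *Fix $h,n\ge1$, $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta$ of normalized margin at least $\gamma$ satisfies*
$$L_0(g_\theta)\le\frac{12800\,(h/\gamma)^2\,p\log p+\log(1/\delta)}n.$$
*In particular, $L_0(g_\theta)=O\big((p\log p+\log\frac1\delta)/n\big)$ in each of the following cases:*

1. *$h=O(p)$ and the normalized margin is $\Omega(p)$;*
2. *$h\ge8p$ and the normalized margin is within a constant factor of the maximum.*

*Proof.* By homogeneity, we may take $\|\theta\|_\infty=1$. Margins are then at most $8h$, so we may assume $\gamma\le8h$. Apply Proposition 3.4 with
$$B=4h,\qquad\phi(F,x)=\frac{\gamma-q(F;x)}2,\qquad t=\frac\gamma2.$$
This $\phi$ is admissible because $|q(F;x)-q(F';x)|\le2\|F-F'\|_\infty$. The event $\phi\ge t$ is exactly $q\le0$, which proves the bound.

In case 1, $h/\gamma=O(1)$. The same holds in case 2, because $\theta^\circ$ has normalized margin $p/\|\theta^\circ\|_\infty^3\ge h/16$ on every training set. ∎

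Since $\min(1,s)\le\sqrt s$, case 1 implies the bound $\tilde O(\sqrt{p^{5/3}/n})$ in Theorem 4.5 of MLWS. Remark C.1 shows that $\Omega(p)$ samples are necessary.

## 5 Additional Related Works

**Dimension and Equivariance.** The general form of our lower bound is known. Dimension arguments of this kind go back at least to Barron (1993); see Hsu (2025) for an account and Abbe et al. (2022) for an operator-norm version. Using equivariance to replace one target by its orbit appears in Ng (2004), Abbe and Boix-Adserà (2022) and MLWS. Pozdnyakov (2026) applies both ideas to the Möbius function. Our simplification is to read the whole second-moment matrix off the line sums. The resulting formula can also be viewed as an instance of Schur's lemma.

**Sampling from Convex Hulls.** Approximation by sampling is Maurey's method (Pisier, 1981). Schapire et al. (1998) used sampling to prove margin bounds, and Breiman (1999) obtained a fast rate from the minimum margin. Proposition 3.4 adapts their argument, and its union bound is Occam's razor (Blumer et al., 1987). Rudelson and Vershynin (2008) use Maurey's method at many scales to control a squared norm. Ghadermarzy et al. (2017) use the convex hull of rank-one sign tensors for tensor completion, and our atoms are a variant of theirs. What we add is that these ideas yield both upper bounds of MLWS.

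**Sample Complexity of Modular Addition.** Huang and Li (2025) study a shared-embedding model. They obtain sample complexity $\tilde O(p)$ for constant-width sine networks and $\tilde O(hp)$ for polynomial activations. The latter is $\tilde O(p^2)$ when $h=\Theta(p)$. Tian (2025) shows that order $p\log p$ samples preserve the local maxima of an energy governing feature learning. Neither statement gives Theorem 4.2.

## 6 Conclusion

The separation between kernel and rich regimes on modular addition follows from a line-sum identity, a rounding argument and a Fourier expansion. Like the original theorems, ours concern the predictors in the two regimes. They do not show that gradient descent passes from one to the other.

**Future Work.** A factor of $\log p$ remains between Theorem 4.2 and Remark C.1. We also leave open the question, raised by MLWS, of a kernel lower bound for classification error in place of square loss.

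## References

- E. Abbe and E. Boix-Adserà (2022). On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*.
- E. Abbe, E. Boix-Adserà and T. Misiakiewicz (2022). The merged-staircase property. arXiv:2202.08658.
- A. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth (1987). Occam's razor. *Inf. Process. Lett.* 24.
- L. Breiman (1999). Prediction games and arcing algorithms. *Neural Computation* 11.
- N. Ghadermarzy, Y. Plan and Ö. Yılmaz (2017). Near-optimal sample complexity for convex tensor completion. arXiv:1711.04965.
- A. Gromov (2023). Grokking modular arithmetic. arXiv:2301.02679.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- D. Hsu (2025). Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346.
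- T. Huang and Z. Li (2025). Provable benefits of sinusoidal activation for modular addition. arXiv:2511.23443.
- T. Kumar, B. Bordelon, S. Gershman and C. Pehlevan (2023). Grokking as the transition from lazy to rich training dynamics. arXiv:2310.06110.
- K. Lyu et al. (2023). Dichotomy of early and late phase implicit biases can provably induce grokking. arXiv:2311.18817.
- M. A. Mohamadi, Z. Li, L. Wu and D. J. Sutherland (2024). Why do you grok? A theoretical analysis of grokking modular addition. arXiv:2407.12332.
- D. Morwani et al. (2024). Feature emergence via margin maximization: case studies in algebraic tasks. *ICLR*.
- B. Neyshabur, S. Bhojanapalli and N. Srebro (2018). A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*.
- A. Ng (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
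- A. Power et al. (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
- A. Pozdnyakov (2026). On (not) learning the Möbius function. arXiv:2604.23427.
- M. Rudelson and R. Vershynin (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.
- R. Schapire, Y. Freund, P. Bartlett and W. S. Lee (1998). Boosting the margin. *Ann. Statist.* 26.
- N. Srebro, K. Sridharan and A. Tewari (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
- Y. Tian (2025). Provable scaling laws of feature emergence from learning dynamics of grokking. arXiv:2509.21519.

## A Distance from a Relabeled Table to a Subspace

*Proof of Proposition 3.2.* Put $z_\sigma=y\circ\sigma-1$ and $\Sigma=\mathbb E_\sigma z_\sigma z_\sigma^\top$. On each line, $z_\sigma$ takes the value $p-1$ once and $-1$ otherwise. So its line sums vanish and $\|z_\sigma\|_2^2=p^m(p-1)$.

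Subtracting the mean entry is an orthogonal projection. It sends $y\circ\sigma$ to $z_\sigma$, and $U$ to a subspace $U'$ of dimension at most $d$. If $(u_i)$ is an orthonormal basis of $U'$, then
$$\mathbb E\operatorname{dist}^2(y\circ\sigma,U)\ge\mathbb E\operatorname{dist}^2(z_\sigma,U')=p^m(p-1)-\sum_iu_i^\top\Sigma u_i\ge p^m(p-1)-d\,\|\Sigma\|_{\rm op}.\tag{A.1}$$

By symmetry, $\Sigma(x,x')$ depends only on the set $J$ of coordinates in which $x$ and $x'$ differ. Call this value $s_J$; then $s_\emptyset=p-1$. For $j\notin J$, summing over the coordinate $x'_j$ gives
$$s_J+(p-1)\,s_{J\cup\{j\}}=0,$$
because line sums vanish. Hence $s_J=(p-1)\big(\frac{-1}{p-1}\big)^{|J|}$, that is,
$$\Sigma=(p-1)\Big(\frac{pI-\mathbf 1\mathbf 1^\top}{p-1}\Big)^{\otimes m}.$$
The matrix $pI-\mathbf 1\mathbf 1^\top$ has eigenvalues $0$ and $p$, so $\|\Sigma\|_{\rm op}=(p-1)\,p^m/(p-1)^m$. Substitute this into (A.1). ∎

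## B Generalization by Random Rounding

*Proof of Proposition 3.4.* An *atom* is a table of the form
$$\alpha(a,b,c)=\tfrac B4\,w_c\,(u_a+v_b)(u'_a+v'_b),\qquad w,u,v,u',v'\in\{\pm1\}^p.$$
Its entries lie in $[-B,B]$. Let $\mathcal F_k$ be the set of averages of $k$ atoms, with repetitions allowed, so that $|\mathcal F_k|\le2^{5pk}$. Put $\varepsilon_k=B\sqrt{10\log p/k}$.

**Step 1: rounding.** We claim that if $4h\|\theta\|_\infty^3\le B$, then for every $k\ge1$ some $F\in\mathcal F_k$ has $\|F-g_\theta\|_\infty<\varepsilon_k$.

Let $\rho=(B/(4h))^{1/3}\ge\|\theta\|_\infty$. Choose a neuron $j$ uniformly. Given $j$, draw all $5p$ signs independently, with means
$$\mathbb Ew_c=V_{cj}/\rho,\qquad\mathbb Eu_a=\mathbb Eu'_a=Q_{ja}/\rho,\qquad\mathbb Ev_b=\mathbb Ev'_b=R_{jb}/\rho.$$
The resulting atom has expectation $\frac B{4h\rho^3}g_\theta=g_\theta$. Let $F$ be the average of $k$ independent copies. Hoeffding's inequality, applied to each of the $p^3$ entries, gives
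$$\Pr\big[\|F-g_\theta\|_\infty\ge\varepsilon_k\big]\le2p^3e^{-k\varepsilon_k^2/(2B^2)}=2p^{-2}<1.$$
This proves the claim.

**Step 2: union bound.** For $k\ge1$ and $F\in\mathcal F_k$, let $S_{k,F}=\{x:\phi(F,x)>\varepsilon_k\}$. These sets do not depend on the sample. A set of probability $\mu$ contains no training input with probability at most $e^{-n\mu}$. Also $\sum_{k\ge1}2^{5pk}e^{-4pk}\le1$, since $(32e^{-4})^p<\frac12$. So with probability at least $1-\delta$, every $S_{k,F}$ that contains no training input satisfies
$$\Pr_x[S_{k,F}]\le\frac{4pk+\log(1/\delta)}n.\tag{B.1}$$

**Step 3: conclusion.** Work on this event, and let $\theta$ and $t$ be as in the proposition. Take $k=\lceil40(B/t)^2\log p\rceil$. Then $2\varepsilon_k\le t$, and $k\le50(B/t)^2\log p$ because $t\le2B$.

Choose $F$ as in Step 1. Each training input has $\phi(F,x_i)<\varepsilon_k$, so (B.1) applies. Each $x$ with $\phi(g_\theta,x)\ge t$ has $\phi(F,x)>t-\varepsilon_k\ge\varepsilon_k$, so it lies in $S_{k,F}$. Thus (B.1) gives the stated bound. ∎

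## C An Exact Solution with Small $\ell_\infty$ Norm

This is the Fourier construction of MLWS in condensed form. Related constructions appear in Gromov (2023) and Morwani et al. (2024).

*Proof of Proposition 3.5.* We have
$$y(a,b,c)=\sum_{k=0}^{p-1}\cos\frac{2\pi k(a+b-c)}p.$$
The angle-addition formulas write each summand as a sum of four products $u(a)v(b)w(c)$, whose factors are signed sines and cosines. Each product is computed by two neurons with weights in $[-1,1]$, since
$$uvw=\tfrac w4(u+v)^2-\tfrac w4(u-v)^2.$$
This uses $8p$ neurons. Take $r=\lfloor h/(8p)\rfloor$ copies, multiply all weights by $r^{-1/3}$, and pad with zero neurons. The output is still $y$, and $\|\theta^\circ\|_\infty^3\le1/r\le16p/h$. ∎

**Remark C.1.** In classification, set every factor $u(a)$ to zero whenever $a$ is not among $a_1,\dots,a_n$. The normalized margin is still at least $h/16$, but all logits vanish on unseen values of $a$. So $L_0\ge1-n/p$, and the guarantee of Theorem 4.2 requires $\Omega(p)$ samples.

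## D Two Supporting Theorems

The proof of the separation is complete without this appendix. We record that two further theorems of MLWS also have short proofs.

**Margin violations (their Theorem 4.6).** Fix $r,\gamma>0$ and put $B=4hr^3$. Let $\hat L_\gamma(g_\theta)$ be the fraction of training inputs with margin at most $\gamma$. Take $k=\lceil160(B/\gamma)^2\log p\rceil$, so that $\varepsilon_k\le\gamma/4$. For $\|\theta\|_\infty\le r$, Step 1 of Appendix B gives $F\in\mathcal F_k$ with
$$\{q(g_\theta;\cdot)\le0\}\subseteq\{q(F;\cdot)\le\gamma/2\}\subseteq\{q(g_\theta;\cdot)\le\gamma\}.$$
There are at most $2^{5pk}\le e^{4pk}$ possible middle sets. Apply Hoeffding's inequality to each and take a union bound. With probability at least $1-\delta$, all such $\theta$ satisfy
$$L_0(g_\theta)\le\hat L_\gamma(g_\theta)+\sqrt{\frac{4pk+\log(1/\delta)}{2n}}.$$
We may assume $\gamma\le2B$, since otherwise $\hat L_\gamma=1$. With $\bar\gamma=\gamma/r^3$, the last term is then $\tilde O(\sqrt{p/n}\cdot h/\bar\gamma)$. This implies their bound, because $h/\bar\gamma\le(h^2/\bar\gamma)^{1/3}$ when $\bar\gamma\ge\sqrt h$, which is their range up to logarithms.

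**Interpolation by the tangent kernel (their Theorem 3.1).** Take $n$ distinct regression inputs, of which $n_c$ have third coordinate $c$. The empirical tangent kernel matrix is $GG^\top$, where $G$ is the $n\times3ph$ Jacobian of $(g_\theta(x_i))_i$. Kernel regression fits all labelings exactly when $G$ has rank $n$. This is impossible if $h<n/(3p)$.

Now let $h\ge\max_cn_c$, and let $W$ have a density. The columns of $G$ belonging to $V$ form a block-diagonal matrix. Its block for $c$ is the $n_c\times h$ matrix with entries $(Q_{ja_i}+R_{jb_i})^2$. The polynomials $(u_a+v_b)^2$ are linearly independent, since the monomial $u_av_b$ occurs in only one of them. Hence the minor on the first $n_c$ columns of this block is a nonzero polynomial in $W$. It is nonzero almost surely, so $G$ has rank $n$ almost surely.
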